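# A Square-Root Law for Value Function Based Reinforcement Learning in Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies stochastic iterative algorithms that apply a different supremum norm contraction at each step. Suppose that, in the limit, the contraction factors are at most $\beta$ and the fixed points lie within distance $\rho$ of a reference function. Csáji and Monostori (2008) bounded the asymptotic error by $4\rho/(1-\beta)$, and standard perturbation arguments give the same order. First, an entropy inequality is proved for the exit times of a particle with unequal, time-dependent jump rates. It is then used to obtain a relaxed convergence theorem whose radius is optimal, up to an absolute constant, in all of its parameters. When the linear part of the operators and the update frequencies are fixed, the radius has order $\rho/\sqrt{1-\beta}$, however fast the fixed points move. Unequal frequencies cost only the square root of a logarithm. For equal frequencies the exact worst-case radius is found. Finally, the results are applied to Q-learning, temporal difference learning and value iteration, and matching lower bounds are constructed.

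**Keywords:** reinforcement learning, changing environments, $(\varepsilon,\delta)$-MDPs, stochastic iterative algorithms, entropy, lower bounds

## 1. Introduction

Many reinforcement learning (RL) methods solve a Markov decision process (MDP) by moving a value function towards a noisy image of itself under a contraction. If the environment changes, so does the contraction, and the method takes the form

$$V_{t+1}(x)=(1-\gamma_t(x))V_t(x)+\gamma_t(x)\big((K_tV_t)(x)+W_t(x)\big).\tag{1}$$

Here $\gamma_t$ is a stepsize, $W_t$ is noise, and $K_t$ has fixed point $V_t^*$. If the fixed points stay near a function $V^*$, how far from $V^*$ can the iterates be carried?

The main theorem of Csáji and Monostori (2008, Theorem 20) answers that

$$\limsup_{t\to\infty}\|V_t-V^*\|_\infty\le\frac{4\rho}{1-\beta},\qquad \rho=\limsup_{t\to\infty}\|V_t^*-V^*\|_\infty,\tag{2}$$

where $\beta$ is the limiting contraction factor. A standard argument, recalled in Section 3, replaces $4\rho$ by the residual $\sigma=\limsup_t\|K_tV^*-V^*\|_\infty\le(1+\beta)\rho$. Both bounds allow the movement of the fixed points to be amplified by the whole horizon $1/(1-\beta)$.

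We determine when this amplification can occur. The answer depends on the imbalance $R$ of the update frequencies, their fluctuation $\eta$, and the distance $\varepsilon$ of the operators from a common linear part on a ball of radius $\Delta$. The contributions are as follows.

1. We prove that, with $\ell=1+\log R$, the asymptotic error is at most an absolute constant times
$$\frac1{1-\beta}\min\left\{\sigma,\ \rho\left(\sqrt{\ell(1-\beta+\varepsilon)}+\eta+\frac{\ell\rho}{\Delta}\right)\right\}$$
(Theorem 10). The bound does not depend on the speed of the changes, and the number of states enters only through these parameters.

2. We show that Q-learning attains this order for every choice of the parameters with $\beta\ge1/2$ (Theorem 13).

3. For equal update frequencies we find the exact worst-case radius (Theorems 11 and 14). It runs from $\rho(1+\beta)/(1-\beta)$ for arbitrary contractions to approximately $\rho\sqrt{2/(1-\beta)}$ for operators with a common linear part.

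4. We apply the results to learning in $(\varepsilon,\delta)$-MDPs, including learning along a single trajectory (Lemma 8 and Corollary 12).

The proofs are collected in the appendix.

## 2. Definitions and Preliminaries

Value functions are real functions on a finite set $\mathcal X$ of states or state-action pairs. We write $\|\cdot\|$ for the supremum norm and for the induced matrix norm, the largest absolute row sum. Logarithms are natural.

**Definition 1** *A random sequence $V_t$ $\kappa$-approximates $V^*$ if $\limsup_t\|V_t-V^*\|\le\kappa$ almost surely.*

We work under the three assumptions behind (2). The initial function is deterministic, and $(\mathcal F_t)$ is a filtration for which $V_t$, $\gamma_t$ and $W_{t-1}$ are $\mathcal F_t$-measurable.

**Assumption 1** *For some constant $C$, $\mathbb E[W_t(x)\mid\mathcal F_t]=0$ and $\mathbb E[W_t(x)^2\mid\mathcal F_t]\le C$ for all $x,t$.*

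**Assumption 2** *The stepsizes lie in $[0,1]$, and almost surely $\sum_t\gamma_t(x)=\infty$ and $\sum_t\gamma_t(x)^2<\infty$ for all $x$.*

**Assumption 3** *Each $K_t$ is a deterministic contraction with factor $\beta_t$ and fixed point $V_t^*$, and $\limsup_t\beta_t\le\beta<1$.*

We fix a function $V^*$ with $\rho<\infty$. Finiteness of $\mathcal X$ is needed already for (2). Indeed, take $\mathcal X=\mathbb N$, $K_t=0$, $W_t=0$, $V_0\equiv1$ and $\gamma_t(x)=\mathbf 1\{t\ge x\}/(t+2)$. Then $\|V_t\|=1$ for all $t$, although every fixed point is zero.

**Definition 2** (Csáji and Monostori, 2008) *An $(\varepsilon,\delta)$-MDP is a sequence of finite MDPs with common states, actions and discount factor $\alpha$, whose transition functions $p_t$ and costs $g_t$ satisfy*

$$\limsup_t\max_{x,a}\sum_y|p_t(y\mid x,a)-p(y\mid x,a)|\le\varepsilon,\qquad\limsup_t\|g_t-g\|\le\delta$$

*for some base MDP with transition function $p$ and costs $g$.*

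The optimal value functions of the base MDP are $J^*$ and $Q^*$. Those of the MDP at time $t$ are $J_t^*$ and $Q_t^*$.

## 3. Asymptotic Bounds Based on the Residual

This section recalls the benchmark to be improved. Bound (2) was derived in the framework of Szepesvári and Littman (1999) and Szita et al. (2002). The following two statements are routine variants of the classical convergence proof (Bertsekas and Tsitsiklis, 1996), and we do not claim them as new.

**Lemma 3** *Let $\gamma_t(x)\in[0,1]$ with $\sum_t\gamma_t(x)=\infty$, and suppose that, coordinatewise,*

$$e_{t+1}=(1-\gamma_t)e_t+\gamma_tF_t+\zeta_t,\qquad\|F_t\|\le\beta_t\|e_t\|+d_t .$$

*If $\sum_t\zeta_t$ converges, $\limsup_t\beta_t\le\beta<1$ and $\limsup_td_t\le d$, then $\limsup_t\|e_t\|\le d/(1-\beta)$.*

**Theorem 4** *Under Assumptions 1–3, $V_t$ $\kappa$-approximates $V^*$ with $\kappa=\sigma/(1-\beta)$, and $\sigma\le(1+\beta)\rho$.*

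Zhang et al. (2020) give this bound for Q-learning with perturbed rewards and note that it is tight in terms of the perturbation size. Ramaswamy et al. (2018) treat asynchronous algorithms with persistent bias more generally. Li et al. (2022) describe a set that attracts value iteration under changing parameters. Another line of work bounds the tracking error through the increments $V_{t+1}^*-V_t^*$ (Bernstein and Dall'Anese, 2018; Khodadadian, 2026). In our setting those increments may have size $2\rho$ at every step.

The tightness example for Theorem 4 adds the same constant to all costs, so the fixed point itself moves by $\sigma/(1-\beta)$. Other changes move it much less. A potential-based change of costs (Ng et al., 1999), for instance, shifts the value function only by the potential, and $\rho$ may then be comparable to $\sigma$. This is where Theorem 4 can be improved.

## 4. Value Function Bounds for Moving Fixed Points

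We first study a noiseless linear model in continuous time,

$$\dot y(s)=\Lambda(s)(I-B)(u(s)-y(s)),\qquad y(0)=0.\tag{3}$$

Here $u(s)$ is the moving fixed point and $\Lambda(s)$ is diagonal, with positive entries $\lambda(s,x)$.

For $\Lambda=I$, a square root is suggested by the asymptotic regularity of averaged nonexpansive maps (Baillon and Bruck, 1996; Cominetti et al., 2014). To allow unequal and fluctuating rates, we bound total variation distances by entropy increments. That device comes from the theory of random walks (Erschler and Karlsson, 2010; Benjamini et al., 2015; see also Shkolnikov, 2013). Here it is applied to jump times rather than positions.

### 4.1 Exit Times of a Particle

A particle starts at site $0$. At time $r$ it jumps from site $k$ to site $k+1$ at rate $\phi_k(r)$, where $\phi_k$ is measurable. Let $S_k$ be the time at which it leaves site $k$, and let $q_k$ be the density of $S_k$. Put $q_{-1}=0$ and

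$$D_k=\int_0^\infty|q_k(r)-q_{k-1}(r)|\,dr .$$

**Lemma 5** *Suppose that $|\log(m_k\phi_k(r))|\le\eta\le1$ for positive constants $m_k$ with $\sup_km_k\le R\inf_km_k$. Then, with $\ell=1+\log R$, for every $n\ge1$,*

$$\sum_{k=1}^{n-1}D_k\le\sqrt{40\,\ell n}+4\eta n .$$

### 4.2 Amplification by the Linear Model

For $b\in[0,1)$, let $\tau(b)$ be the solution in $[0,1)$ of $\tau e^{1-\tau}=b$, and put

$$G(b)=\frac{1+\tau(b)}{1-\tau(b)}.$$

We have $\tau(b)<b$ for $b>0$. Expanding $\log\tau+1-\tau=\log b$ gives $G(b)\sim\sqrt{2/(1-b)}$ as $b\to1$.

**Theorem 6** *Let $\|B\|\le b<1$ and $\|u(s)\|\le\rho$. Suppose that $|\log(\lambda(s,x)/\lambda(x))|\le\eta\le1$ for positive constants with $\max_x\lambda(x)\le R\min_x\lambda(x)$. Then the solution of (3) satisfies*

$$\|y(s)\|\le\left(9\sqrt{\frac{\ell}{1-b}}+\frac{4\eta}{1-b}-1\right)\rho .$$

*If $R=1$ and $\eta=0$, then $\|y(s)\|\le G(b)\rho$.*

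The matrix $B$ may have entries of either sign, and no mixing property is required of it.

## 5. Learning in Varying Environments

We now return to iteration (1).

### 5.1 Regular Stepsizes and Nearly Affine Operators

The first definition says that, on average, coordinate $x$ moves with stepsize $\lambda_t(x)a_t$.

**Definition 7** *The stepsizes are $(R,\eta)$-regular if there are positive deterministic numbers $a_t\to0$, $\lambda(x)$ and $\lambda_t(x)$, and random variables $\theta_t(x)\to0$ almost surely, such that*

1. *$\max_x\lambda(x)\le R\min_x\lambda(x)$ and $|\log(\lambda_t(x)/\lambda(x))|\le\eta$;*
2. *for every $x$ and every bounded deterministic sequence $c_t$, the series $\sum_tc_t[(1+\theta_t(x))\gamma_t(x)-\lambda_t(x)a_t]$ converges almost surely.*

*By convention, all stepsizes are $(1,\infty)$-regular.*

A positive deterministic stepsize shared by all coordinates is $(1,0)$-regular. The next lemma covers the usual asynchronous rules.

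**Lemma 8** *Let $X_t$ be a possibly inhomogeneous Markov chain on $\mathcal X$ with marginals $\mu_t$. Suppose that $|\mathbb P(X_{t+k}=x\mid X_t)-\mu_{t+k}(x)|\le C\xi^k$ for all $t,k,x$, with constants $C$ and $\xi<1$. Suppose also that $\limsup_t|\log(\mu_t(x)/\mu(x))|\le\eta$ for a positive probability vector $\mu$. Put $R=\max\mu/\min\mu$, let $N_t(x)$ count the visits to $x$ at times $0,\dots,t$, and let $1/2<\omega\le1$. Then*

1. *$\gamma_t(x)=\mathbf 1\{X_t=x\}(t+1)^{-\omega}$ is $(R,\eta)$-regular;*
2. *$\gamma_t(x)=\mathbf 1\{X_t=x\}N_t(x)^{-\omega}$ is $(R^{1-\omega},2\eta)$-regular.*

In particular, the rule $1/N_t(x)$ is $(1,0)$-regular along every irreducible aperiodic homogeneous chain.

**Definition 9** *For $\Delta\in(0,\infty]$, the operators are $(\varepsilon,\Delta)$-affine if there are a matrix $A$ with $\|A\|\le1$ and numbers $\varepsilon_t$ with $\limsup_t\varepsilon_t\le\varepsilon$ such that, for all large $t$,*

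$$\|K_t(V^*+v)-K_tV^*-Av\|\le\varepsilon_t\|v\|\qquad\text{whenever }\|v\|\le\Delta .$$

Every sequence satisfying Assumption 3 is $(\beta,\infty)$-affine, with $A=0$. Thus the two definitions exclude no algorithm that satisfies Assumptions 1–3.

### 5.2 Relaxed Convergence with the Optimal Radius

The following is our main result.

**Theorem 10** *Suppose that Assumptions 1–3 hold, the stepsizes are $(R,\eta)$-regular and the operators are $(\varepsilon,\Delta)$-affine. Put $\ell=1+\log R$. Then, for any $V_0$, the sequence (1) $\kappa$-approximates $V^*$ with*

$$\kappa=\frac{\min\{\sigma,\ 20\chi\rho\}}{1-\beta},\qquad\chi=\max\left\{\sqrt{\ell(1-\beta+\varepsilon)},\ 4\eta,\ \frac{10\,\ell\rho}{\Delta}\right\}.\tag{4}$$

This radius never exceeds that of Theorem 4. For $\varepsilon=\eta=0$ and $\Delta=\infty$ it is at most $20\rho\sqrt{\ell/(1-\beta)}$.

The proof compares the algorithm with model (3) for $B=(1-h)A$, which has a shortened horizon $1/h$. Shortening the horizon keeps the model inside the ball where the operators are nearly affine, at the price of a mismatch of order $h$. Balancing the two effects gives (4).

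For equal frequencies the same comparison gives the exact constant.

**Theorem 11** *Suppose that Assumptions 1–3 hold and the stepsizes are $(1,0)$-regular. Let $B$ be a matrix with $\|B\|\le b\le\beta$. Assume that, on a ball around $V^*$ of radius greater than $G(b)\rho$, the Lipschitz constants of $K_t-B$ have limit superior at most $\beta-b$. Then $V_t$ $\kappa$-approximates $V^*$ with*

$$\kappa=\left(\frac{2(1-b)}{(1-\tau(b))(1-\beta)}-1\right)\rho.\tag{5}$$

The choice $b=0$ is always admissible and gives $\rho(1+\beta)/(1-\beta)$. Every admissible $b>0$ gives a strictly smaller factor, and $b=\beta$ gives $G(\beta)\rho$. Table 1 compares the bounds.

| $\beta$ | Bound (2) | Theorem 4, worst case | Theorem 11, $b=\beta$ |
|---|---|---|---|
| 0.9 | 40 | 19 | 4.1 |
| 0.99 | 400 | 199 | 13.8 |
| 0.999 | 4000 | 1999 | 44.4 |

Table 1: The factor $\kappa/\rho$ for operators with a common linear part.

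### 5.3 Consequences for $(\varepsilon,\delta)$-MDPs

Csáji and Monostori (2008, Corollary 21) obtained the radius $4d(\varepsilon,\delta)/(1-\alpha)$, where

$$d(\varepsilon,\delta)=\frac{\delta}{1-\alpha}+\frac{\alpha\varepsilon\|g\|}{(1-\alpha)^2}.$$

Below, $\beta=\alpha$ and $\rho=\limsup_t\|Q_t^*-Q^*\|$. We say that the base MDP has *gap at least $2\Delta>0$* if it has a policy $\pi^*$ with $Q^*(x,a)\ge Q^*(x,\pi^*(x))+2\Delta$ for all $a\ne\pi^*(x)$.

#### 5.3.1 Q-learning

Q-learning moves $Q_t(x,a)$ towards $g_t(x,a)+\alpha\min_{a'}Q_t(Y,a')$, where $Y$ is drawn from $p_t(\cdot\mid x,a)$. It has the form (1) with

$$(K_tQ)(x,a)=g_t(x,a)+\alpha\sum_yp_t(y\mid x,a)\min_{a'}Q(y,a').$$

The iterates are bounded by $\max\{\|Q_0\|,\sup_t\|g_t\|/(1-\alpha)\}$, so Assumption 1 holds. Moreover, $\sigma\le\delta+\alpha\varepsilon\|J^*\|\le(1-\alpha)d(\varepsilon,\delta)$. If $\|Q-Q^*\|\le\Delta$, each minimum is attained at $\pi^*(y)$. Hence the operators are $(\varepsilon,\Delta)$-affine, with $(Av)(x,a)=\alpha\sum_yp(y\mid x,a)v(y,\pi^*(y))$. Theorems 10 and 11 now give the following.

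**Corollary 12** *Consider an $(\varepsilon,\delta)$-MDP whose base MDP has gap at least $2\Delta$, and $(R,\eta)$-regular stepsizes satisfying Assumption 2. Then Q-learning $\kappa$-approximates $Q^*$ with*

$$\kappa=\min\left\{d(\varepsilon,\delta),\ \frac{20\chi\rho}{1-\alpha}\right\}.$$

*If $\varepsilon=\eta=0$, $R=1$ and $G(\alpha)\rho<\Delta$, one may take $\kappa=G(\alpha)\rho$.*

For example, let $\varepsilon=\eta=0$ and $\rho<(\Delta/20)\sqrt{(1-\alpha)/\ell}$. Then $\kappa<\Delta$, so the greedy policy eventually equals $\pi^*$. In terms of $\rho$, Theorem 4 guarantees this only for $\rho<\Delta(1-\alpha)/(1+\alpha)$.

The corollary applies along a single trajectory. Let a fixed behavior policy induce an irreducible aperiodic state-action chain in the base MDP, with stationary law $\mu$. Choose $k$ so that its $k$-step kernel contracts zero-sum vectors by $1/4$ in the $\ell_1$ norm, and suppose $k\varepsilon\le\min\mu/4$. The actual $k$-step kernels differ from it by at most $k\varepsilon+o(1)$. They therefore contract by $1/2+o(1)$, and $\limsup_t\|\mu_t-\mu\|_1\le4k\varepsilon/3$. Thus Lemma 8 applies with $\eta=2k\varepsilon/\min\mu$.

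#### 5.3.2 Temporal Difference Learning

TD(0) for a fixed policy has the operators of an MDP with one action per state, and its noise is bounded. Corollary 12 therefore holds with $\Delta=\infty$, where $\rho$ measures the movement of that policy's value function. If only the costs change, TD(0) with stepsizes $1/N_t(x)$ along an irreducible aperiodic chain has radius $G(\alpha)\rho$.

#### 5.3.3 Asynchronous Value Iteration

Let $P_t$ denote expectation under $p_t$. The action values computed from $J$ are $g_t+\alpha P_tJ=Q_t^*+\alpha P_t(J-J_t^*)$. They lie within $2\|Q_t^*-Q^*\|+\|J-J^*\|$ of $Q^*$. If $\rho<\Delta/4$, the Bellman operators are consequently $(\varepsilon,\Delta/2)$-affine. If $\rho\ge\Delta/4$, then (4) reduces to Theorem 4. So the first bound of Corollary 12 holds for small-stepsize value iteration, with $\Delta/2$ in place of $\Delta$.

## 6. Worst-Case Environments

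The next theorem shows that each term of (4) is necessary.

**Theorem 13** *There is an absolute constant $c>0$ with the following property. Let $\beta\in[1/2,1)$, $0<\sigma\le2\rho$, $\varepsilon\in[0,2]$, $\eta\in[0,1]$, $R\ge1$ and $\Delta\in(0,\infty]$, and define $\kappa$ by (4). There is an $(\varepsilon,\sigma)$-MDP with discount factor $\beta$, gap at least $2\Delta$, and*

$$\|Q_t^*-Q^*\|\le\rho,\qquad\|K_tQ^*-Q^*\|\le\sigma\qquad\text{for all }t,$$

*together with $(R,\eta)$-regular stepsizes satisfying Assumption 2, for which Q-learning has $\liminf_t\|Q_t-Q^*\|\ge c\kappa$ almost surely.*

The main construction sends pulses of cost along parallel paths. The pulses are timed so that their effects reach the start of a path together, and the paths take turns so that one of them is always near its peak. Rare transitions, or actions that are never optimal, then feed the peaks back into the system.

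**Theorem 14** *Let $0<\beta<1$, $0\le b\le\beta$ and $\rho>0$. For every $\kappa'$ smaller than (5), there is a TD(0) instance with common stepsize $1/(t+2)$ that satisfies the hypotheses of Theorem 11 and has $\liminf_t\|V_t-V^*\|>\kappa'$ almost surely.*

Its proof combines this feedback with the classical choice of an input that matches the sign of the impulse response (see, for example, Karafyllis, 2020). The case $b=0$ shows that $(1+\beta)\rho/(1-\beta)$ is the best possible bound in terms of $\rho$ and $\beta$ alone.

## 7. Conclusion

We have determined the worst-case asymptotic error of iteration (1) up to an absolute constant, and exactly in the setting of Theorem 11. Moving fixed points by themselves are amplified only by the square root of the horizon. Amplification by the whole horizon requires changing transitions, switching greedy actions, or update frequencies that fluctuate or are exponentially unbalanced.

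Several questions remain. The lower bounds concern iteration (1) rather than all algorithms, and their state spaces grow with the parameters, so smaller radii may hold for a fixed number of states. The environment is fixed in advance and does not react to the learner. Finite-time versions of the bounds would also be useful.

## Appendix A. Proofs

### Proof of Lemma 3 and Theorem 4

Put $z_t=\sum_{i\ge t}\zeta_i$, so $z_t\to0$. The sequence $e_t+z_t$ obeys the same recursion with $\zeta_t=0$ and with $F_t+z_t$ in place of $F_t$. This changes $d_t$ by $o(1)$, so we may assume $\zeta_t=0$.

Fix $\beta'\in(\beta,1)$ and $d'>d$. From some time $t_0$ on, $\|F_t\|\le\beta'\|e_t\|+d'$, and induction gives $\|e_t\|\le\max\{\|e_{t_0}\|,d'/(1-\beta')\}$. Hence $E=\limsup_t\|e_t\|$ is finite. Since $\sum_t\gamma_t(x)=\infty$,

$$\limsup_t|e_t(x)|\le\limsup_t|F_t(x)|\le\beta E+d .$$

As $\mathcal X$ is finite, $E\le\beta E+d$. This proves the lemma.

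The martingale $\sum_t\gamma_tW_t$ converges almost surely, because its conditional variances are summable. Theorem 4 follows with $e_t=V_t-V^*$ and $F_t=K_tV_t-V^*$. Finally, $\|K_tV^*-V^*\|\le(1+\beta_t)\|V_t^*-V^*\|$. ∎

### Proof of Lemma 5

Rescaling time does not change $D_k$, so assume $e^\eta\le m_k\le Re^\eta$. Then $\phi_-\le\phi_k\le1$, where $\phi_-=1/(Re^{2\eta})$. Let $f_k(r)$ be the probability that the particle is at site $k$ at time $r$. For $k\ge1$,

$$q_k=\phi_kf_k,\qquad f_k'=q_{k-1}-q_k,\qquad f_k(0)=f_k(\infty)=0 .$$

Integrating the joint density of the jump times gives

$$\phi_-^{k+1}e^{-r}r^k/k!\le q_k(r)\le e^{-\phi_-r}r^k/k!,$$

so all integrals below converge absolutely. Define

$$H_k=-\int q_k\log q_k,\qquad E_k=H_k+\eta^2k,\qquad z_k=E_k-\tfrac12\log(k+1).$$

*Step 1: entropy increments.* For $k\ge1$,

$$H_k-H_{k-1}=\int q_{k-1}\log\frac{q_{k-1}}{q_k}+\int f_k'\log q_k .$$

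By Pinsker's inequality, the first integral is at least $D_k^2/2$. In the second, write $\log q_k=\log f_k-\log m_k+\log(m_k\phi_k)$. We have $\int f_k'=0$ and $\int f_k'\log f_k=[f_k\log f_k-f_k]_0^\infty=0$. The remaining term is at least $-\eta\int|f_k'|=-\eta D_k$. Therefore

$$E_k-E_{k-1}\ge\tfrac12D_k^2-\eta D_k+\eta^2\ge\tfrac14D_k^2.\tag{6}$$

*Step 2: $z_k\ge0$.* Since $q_0\le1$, we have $z_0\ge0$. For $k\ge1$,

$$D_k\ge2\sup f_k\ge2\sup q_k\ge2e^{-H_k}\ge2e^{-E_k}.$$

By (6), $E_k\ge E_{k-1}+e^{-2E_k}$. If $z_{k-1}\ge0$ and $z_k<0$, this gives $E_k>\frac12\log k+\frac1{k+1}\ge\frac12\log(k+1)$, a contradiction.

*Step 3: an upper bound on $z_k$.* Construct the holding time at site $i$ by waiting until the integrated rate reaches a standard exponential variable $\mathcal E_i$, with the $\mathcal E_i$ independent. The holding time differs from $m_i\mathcal E_i$ by at most $(e^\eta-1)m_i\mathcal E_i\le2\eta m_i\mathcal E_i$. Hence

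$$\mathbb E\Big|S_k-\sum_{i\le k}m_i\Big|\le eR\sqrt{k+1}\,\big(1+2\eta\sqrt{k+1}\big).$$

Comparison with a Laplace density gives $H_k\le\log(2e\,\mathbb E|S_k-a|)$ for every $a$. Using $\log(1+2x)\le1+x^2$, we obtain

$$z_k\le\log(2e^2R)+1+2\eta^2(k+1)\le4\ell+2\eta^2(k+1).$$

*Step 4: summation.* By (6), $D_k^2/4\le1/(2k)+z_k-z_{k-1}$. Multiply by $\sqrt k$ and sum by parts, using Steps 2 and 3:

$$\frac14\sum_{k=1}^{n-1}\sqrt k\,D_k^2\le\sqrt n\,(1+z_{n-1})\le\sqrt n\,(5\ell+2\eta^2n).$$

Since $\sum_{k=1}^{n-1}k^{-1/2}\le2\sqrt n$, the Cauchy–Schwarz inequality yields $\big(\sum_{k=1}^{n-1}D_k\big)^2\le40\ell n+16\eta^2n^2$. ∎

### Proof of Theorem 6

For negative times put $u=y=0$ and $\lambda(s,x)=\lambda(x)$. With $w=(I-B)u$, equation (3) reads $\dot y=\Lambda(w+By-y)$. Variation of constants gives

$$y(s,x)=\int_0^\infty\lambda(s-r,x)\,e^{-\int_0^r\lambda(s-r',x)dr'}\,(w+By)(s-r,x)\,dr .$$

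For a path $x_0,\dots,x_k$, let $q_0,\dots,q_k$ be the densities of Section 4.1 for the rates $\phi_i(r)=\lambda(s-r,x_i)$. Write $B[x_0,\dots,x_k]=\prod_{i<k}B(x_i,x_{i+1})$. Iterating the formula, with a remainder of order $b^k$, gives

$$y(s,x_0)=\sum_{k\ge0}\sum_{x_1,\dots,x_k}B[x_0,\dots,x_k]\int_0^\infty q_k(r)\,w(s-r,x_k)\,dr.\tag{7}$$

Substitute $w=u-Bu$ and shift the index in the second part:

$$y(s,x_0)=\sum_{k\ge0}\sum_{x_1,\dots,x_k}B[x_0,\dots,x_k]\int_0^\infty(q_k-q_{k-1})(r)\,u(s-r,x_k)\,dr.\tag{8}$$

There is a stochastic matrix $P$ with $|B(x,x')|\le bP(x,x')$. Averaging over the infinite paths of $P$, we see that $\|y(s)\|$ is at most $\rho$ times the supremum over paths of $\sum_kb^kD_k$.

Let $N\ge1$ be a random integer with $\mathbb P(N>k)=b^k$, so $\mathbb EN=1/(1-b)$. Since $D_0=1$, Lemma 5 and Jensen's inequality give

$$\sum_{k\ge0}b^kD_k=1+\mathbb E\sum_{k=1}^{N-1}D_k\le1+\sqrt{\frac{40\ell}{1-b}}+\frac{4\eta}{1-b}.$$

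The first claim follows from $2+\sqrt{40}<9$.

If $R=1$ and $\eta=0$, rescale the rates to one. Then $q_k(r)=e^{-r}r^k/k!$, and $q_k-q_{k-1}=-q_k'$ has the sign of $r-k$. Hence $D_k=2e^{-k}k^k/k!$ for $k\ge1$.

For $0\le z<1/e$, the root $\tau\in[0,1)$ of $\tau e^{-\tau}=z$ equals $\sum_{k\ge1}k^{k-1}z^k/k!$ (Corless et al., 1996). Differentiating gives $\sum_{k\ge1}k^kz^k/k!=\tau/(1-\tau)$. With $z=b/e$,

$$\sum_{k\ge0}b^kD_k=G(b).\tag{9}$$

This proves the second claim. ∎

### Proof of Lemma 8

We use a standard martingale decomposition (compare Benveniste et al., 1990). Fix $x$, put $Z_t=\mathbf 1\{X_t=x\}-\mu_t(x)$, and let $d_t$ be deterministic and square summable. Write $\mathbb E_t$ for expectation given $X_0,\dots,X_t$, and set $U_t=\sum_{i\ge t}d_i\mathbb E_tZ_i$. Then $|U_t|\le C\sum_k\xi^k|d_{t+k}|$, which is square summable in $t$. Moreover,

$$d_tZ_t=(U_t-U_{t+1})+(U_{t+1}-\mathbb E_tU_{t+1}).$$

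The first part telescopes and the second sums to an $L^2$-bounded martingale. So $\sum_td_tZ_t$ converges almost surely.

By Kronecker's lemma, $N_t(x)/(t+1)-\bar\mu_t(x)\to0$, where $\bar\mu_t$ is the average of $\mu_0,\dots,\mu_t$. Put $a_t=(t+1)^{-\omega}$. In the first case take $\lambda=\mu$ and $\lambda_t=\mu_t$. In the second take $\lambda=\mu^{1-\omega}$ and $\lambda_t=\mu_t\bar\mu_t^{-\omega}$.

Truncating $\lambda_t$ to the required band around $\lambda$ changes it by a factor $1+o(1)$. In both cases there are therefore $\theta_t(x)\to0$ such that, for large $t$,

$$(1+\theta_t(x))\gamma_t(x)=\lambda_t(x)a_t\mathbf 1\{X_t=x\}/\mu_t(x).$$

The tail of the series in Definition 7 is then $\sum_td_tZ_t$ with $d_t=c_t\lambda_t(x)a_t/\mu_t(x)$, and this converges. ∎

### Proof of Theorems 10 and 11

*A comparison inequality.* Assume $\eta\le1$. Fix $\rho'>\rho$ and a matrix $B$ with $\|B\|<1$. Let $u_t=V_t^*-V^*$, replaced by zero at the finitely many times when its norm exceeds $\rho'$.

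Put $s_t=\sum_{i<t}a_i$. Let $y$ solve (3) with $u(s)=u_t$ and $\lambda(s,x)=\lambda_t(x)$ on $[s_t,s_{t+1})$, and write $y_t=y(s_t)$. Theorem 6 supplies a constant $G_0\ge1$ with $\|y(s)\|\le G_0\rho'$. In particular, $y$ is Lipschitz continuous. Integrating (3) gives, coordinatewise,

$$y_{t+1}-y_t=\lambda_ta_tc_t,\qquad c_t=(I-B)(u_t-y_t)+o(1),$$

where $c_t$ is bounded and deterministic.

The sequence $e_t=V_t-V^*-y_t$ satisfies the recursion of Lemma 3 with

$$F_t=K_tV_t-V^*-y_t-(1+\theta_t)c_t,\qquad\zeta_t=\gamma_tW_t+c_t\big[(1+\theta_t)\gamma_t-\lambda_ta_t\big].$$

The series $\sum_t\zeta_t$ converges almost surely by regularity. Since $K_t(V^*+u_t)=V^*+u_t$ for large $t$,

$$F_t=\big[K_tV_t-K_t(V^*+y_t)\big]+\Xi_t+o(1),$$

where

$$\Xi_t=K_t(V^*+y_t)-K_t(V^*+u_t)-B(y_t-u_t).$$

The bracket has norm at most $\beta_t\|e_t\|$. Lemma 3 therefore gives, almost surely,

$$\limsup_t\|V_t-V^*\|\le G_0\rho'+\frac{\limsup_t\|\Xi_t\|}{1-\beta}.\tag{10}$$

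*Theorem 10.* The radius $\sigma/(1-\beta)$ is Theorem 4. Since $\sigma\le2\rho$, it remains to treat $\chi<1/10$, in which case $\eta<1$. Put

$$h=\chi^2/\ell\in[1-\beta+\varepsilon,\,1),\qquad B=(1-h)A,\qquad D=10\ell/\chi .$$

As $4\eta\le\chi$, we have $9\sqrt{\ell/h}+4\eta/h\le D$. So we may take $G_0=D-1$.

The definition of $\chi$ also gives $D\rho\le\Delta$. For $\rho'$ close to $\rho$, both $y_t$ and $u_t$ thus have norm at most $\Delta$. By Definition 9 and $\|A-B\|\le h$,

$$\|\Xi_t\|\le(\varepsilon_t+h)(\|y_t\|+\|u_t\|)\le(\varepsilon_t+h)D\rho' .$$

The right side of (10) is then at most

$$\frac{(1-\beta+\varepsilon+h)D\rho'}{1-\beta}\le\frac{2hD\rho'}{1-\beta}=\frac{20\chi\rho'}{1-\beta}.$$

Let $\rho'$ decrease to $\rho$ along a sequence.

*Theorem 11.* Use the given matrix $B$ and $G_0=G(b)$. For $\rho'$ close to $\rho$, the points $V^*+y_t$ and $V^*+u_t$ lie in the given ball. Hence $\limsup_t\|\Xi_t\|\le(\beta-b)(1+G(b))\rho'$. Substitute this into (10), use $1+G(b)=2/(1-\tau(b))$, and let $\rho'\downarrow\rho$. ∎

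### Constructions for the Lower Bounds

*Passage to discrete time.* Consider MDPs indexed by $s\ge0$, with discount factor $\beta$ and Q-learning operators $K^s$. Let the rates $\lambda(s,x)\le2$ be bounded away from zero. Suppose that costs, transition probabilities and rates are periodic and piecewise Lipschitz in $s$, with finitely many pieces per period. Let $v$ be any solution of

$$\dot v=\Lambda(s)(K^sv-v).\tag{11}$$

Take $a_t=1/(t+2)$, $s_t=\sum_{i<t}a_i$, $K_t=K^{s_t}$ and $\gamma_t(x)=\lambda(s_t,x)a_t$. We claim that Q-learning satisfies $Q_t-v(s_t)\to0$ almost surely.

Large cubes are invariant under (11), so $v$ is bounded and Lipschitz. Thus

$$v(s_{t+1})-v(s_t)-\gamma_t\big(K_tv(s_t)-v(s_t)\big)$$

is $O(a_t^2)$, unless $[s_t,s_{t+1}]$ contains a break point $s'$. In that case it is $O(a_t)$, and $a_t\le e^{-s_{t+1}}\le e^{-s'}$. These errors are summable, and Lemma 3 with $d=0$ proves the claim. It therefore suffices to bound solutions of (11) from below.

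*Lanes.* For positive integers $L$ and $T$, let $\mathcal X$ consist of a point $o$ and the pairs $(j,k)$ with $0\le j<T^2$ and $0\le k<L$. Let $P$ be the matrix of the deterministic moves

$$(j,0)\to(j,1)\to\dots\to(j,L-1)\to o\to o .$$

The rates are $\lambda(j,k)=1/m_k$ and $\lambda(o)=1$, where $1=m_0\le m_1\le\cdots$.

Lane $j$ has *deadlines* at the times $j/T+T\mathbb Z$. Let $r_j(s)\in(0,T]$ be the time from $s$ to its next deadline strictly after $s$. Call the lane *active* if $r_j(s)>T-1/T$, that is, if its last deadline passed less than $1/T$ ago. Exactly one lane is active at each time. Denote its first point by $x^*(s)$.

*Feedback.* Given $b\le\beta$ and a periodic, piecewise constant $u(s)$, define a one-action MDP by

$$\beta P_sV=bPV+(\beta-b)V(x^*(s))\mathbf 1,\qquad g^s=(I-\beta P_s)u(s).\tag{12}$$

Its value function is $u(s)$. Let $v$ solve (11), and let $y$ solve (3) with $B=bP$. The difference $e=v-y$ satisfies

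$$\dot e=\Lambda\big[(\beta P_s-I)e+(\beta-b)\,(y-u)(s,x^*(s))\,\mathbf 1\big].$$

The homogeneous equation preserves nonnegativity, and its solutions decay exponentially. Suppose that $(y-u)(s,x^*(s))\ge Z$ for all large $s$. Comparison with a constant function gives $\liminf_s\min_xe(s,x)\ge(\beta-b)Z/(1-\beta)$. Consequently,

$$\liminf_{s\to\infty}\,(v-u)(s,x^*(s))\ge\frac{1-b}{1-\beta}\,Z.\tag{13}$$

### Proof of Theorem 13

Put

$$c_0=10^{-7},\qquad\delta=c_0\min\{\sigma,\chi\rho\},\qquad L^*=\frac{\ell\rho^2}{(90\delta)^2},\qquad b_0=\beta\Big(1-\frac\varepsilon2\Big).$$

Then $90\delta\le\rho$ and $L^*\ge1$. Each example below has cost changes and residual at most $\delta$, and limiting error at least $\delta/(272(1-\beta))$. This proves the theorem with $c=c_0/5440$.

*Cost pulses.* Let $1\le L\le L^*$ be an integer and let $0\le b\le\beta$. Define

$$\nu=\min\Big\{\frac{\log R}{L},\frac1{100}\Big\},\qquad m_k=e^{\nu k},\qquad M_k=\sum_{i\le k}m_i,\qquad\Sigma_k^2=\sum_{i\le k}m_i^2 .$$

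The rates have ratio at most $R$, and $S_k$ has mean $M_k$ and variance $\Sigma_k^2$. Choose an integer $T\ge M_{L-1}+2\Sigma_{L-1}+1\ge4$, and set

$$w(s,(j,k))=\delta\,\mathbf 1\{|r_j(s)-M_k|\le2\Sigma_k\},\qquad w(s,o)=0,\qquad u=(I-bP)^{-1}w .$$

Both $w$ and $u$ vanish at $o$ and on the active lane. Let $y$ solve (3) with $B=bP$. We claim that

$$0\le u\le\rho,\qquad y(s,x^*(s))\ge Y:=\frac\delta2\cdot\frac{1-b^L}{1-b}\quad\text{for large }s.\tag{14}$$

For the first claim, put $n_0=\min\{L,1/\nu\}$, with $1/0=\infty$. Geometric summation gives

$$\Sigma_k\le m_k\sqrt{n_0},\qquad M_k-M_i\ge\tfrac12m_k\min\{k-i,1/\nu\}\quad(i<k).$$

If sites $i<k$ of a lane carry cost simultaneously, then $M_k-M_i\le4\Sigma_k$, so $\min\{k-i,1/\nu\}\le8\sqrt{n_0}$. Since $\nu\le1/100$, we have $8\sqrt{n_0}<1/\nu$, and hence $k-i\le8\sqrt{n_0}$. At most $9\sqrt{n_0}$ sites of a lane thus carry cost at once. As $n_0\le\max\{100,2L/\ell\}$,

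$$u\le90\,\delta\max\{1,\sqrt{L/\ell}\}\le\rho .$$

For the second claim, let $s\ge T$ be a deadline of lane $j$. Formula (7) and Chebyshev's inequality give $y(s,(j,0))\ge\frac34\delta\sum_{k<L}b^k$. Since $w,y\ge0$, we also have $\dot y(s,(j,0))\ge-y(s,(j,0))$ at all times. While the lane is active, the value therefore retains a fraction at least $e^{-1/T}\ge e^{-1/4}>2/3$. This proves (14).

*Case 1: $L^*\ge2/(1-b_0)$.* Take $b=b_0$ and $L=\lceil1/(1-b)\rceil\le L^*$, and use the MDPs (12). Since $u(s,x^*(s))=0$, their costs equal $w(s)$. Also $\|P_s-P\|\le\varepsilon$. The base MDP has transitions $P$, zero costs and one action per state, so $Q^*=0$ and the gap condition is vacuous. By (13) and (14),

$$\liminf_s\|v(s)\|\ge\frac{\delta(1-b^L)}{2(1-\beta)}\ge\frac{\delta}{4(1-\beta)}.$$

This case covers $\chi=\sqrt{\ell(1-\beta+\varepsilon)}$. Indeed, then $L^*\ge(90c_0)^{-2}/(1-\beta+\varepsilon)$, while $1-b_0\ge(1-\beta+\varepsilon)/4$.

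*Case 2: $\chi=10\ell\rho/\Delta$ and $L^*<2/(1-b_0)$.* Take $b=\beta$, $L=\lceil L^*/2\rceil\le L^*$ and

$$\Delta'=\frac{\delta L^*}{32}=\frac{\ell\rho^2}{259200\,\delta}.$$

The bounds $\delta\le10c_0\ell\rho^2/\Delta$ and $\delta\le2c_0\rho$ give $\Delta'\ge\max\{\Delta,\rho\}$. Since $L^*<2/(1-\beta)$,

$$Y\ge\frac\delta4\min\Big\{L,\frac1{1-\beta}\Big\}\ge\frac{\delta L^*}8=4\Delta' .$$

Regard $\mathcal X$ as a set of state-action pairs. One state, the hub, has the actions $o$ and $(j,0)$ for all $j$. Every other point is a state with a single action. Transitions follow $P$, with a move to $o$ read as a move to the hub.

The base cost $g$ is $2\Delta'$ at the pairs $(j,0)$ and zero elsewhere. Thus $Q^*=g$ and the gap is $2\Delta'$. The current costs are $g-w(s)$.

Write $Q=Q^*-z$ and $\Phi(z)=\max\{z(o),\max_jz(j,0)-2\Delta'\}$. In terms of $z$, the operator has value $w(s,(j,k))+\beta z(j,k+1)$ at $(j,k)$ and value $\beta\Phi(z)$ at $o$, where $z(j,L)$ stands for $\Phi(z)$. By (14), $\Phi(u(s))=0$. So the fixed point is $z=u(s)$, and it has norm at most $\rho$.

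Let $Q^*-z(s)$ solve (11), and put $e=z-y$. Since $y(s,o)=0$,

$$m_k\,\dot e(j,k)=\beta e(j,k+1)-e(j,k),$$

where $e(j,L)$ stands for $\Phi(z)$. Let $C=\liminf_s\min_je(s,(j,0))$, which is finite. By (14), $\liminf_s\Phi(z(s))\ge Y+C-2\Delta'$. Passing backwards through the $L$ equations of each lane gives

$$C\ge\beta^L(Y+C-2\Delta').$$

Hence $(1-\beta^L)(Y+C)\ge Y-2\Delta'\ge Y/2$, and

$$\liminf_s\|z(s)\|\ge Y+C\ge\frac{\delta}{4(1-\beta)}.$$

*Case 3: $\chi=4\eta$.* Here $1-\beta\le16\eta^2$. Use a cycle of $n=\lceil2\pi/\eta\rceil$ states, with one action and moves $k\to k+1$, and with zero base costs. Put

$$\psi=\frac{2\pi}n,\qquad\Omega=\beta\sin\psi,\qquad\vartheta=\psi k+\Omega s,\qquad a=\frac{\delta}{17\eta^2}.$$

Then $7\le n\le8/\eta$, $\psi\le\eta$ and $\eta/4\le\Omega\le\eta$. Choose the rates and current costs

$$\lambda(s,k)=\frac1{1+\frac\eta2\sin\vartheta},\qquad w(s,k)=a(1-\beta\cos\psi)\cos\vartheta+\frac{a\Omega\eta}4\cos2\vartheta .$$

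We have $|\log\lambda(s,k)|\le\eta$ and $\|w\|\le a(16+\frac12+\frac14)\eta^2\le\delta$.

At each time, $w$ sums to zero around the cycle, so its partial sums along the cycle are bounded by $n\delta$. By summation by parts, the current value function has norm at most $n\delta\le32c_0\rho\le\rho$.

Direct substitution shows that

$$v(s,k)=\frac{a\Omega\eta}{4(1-\beta)}+a\cos\vartheta$$

solves (11). Its average over the cycle is at least $\delta/(272(1-\beta))$. The three cases cover all possibilities. ∎

### Proof of Theorem 14

Use the MDPs (12) with all $m_k=1$ and $V^*=0$. Put $u(s,o)=0$. Put $u(s,(j,k))=\rho$ if lane $j$ is inactive and $r_j(s)>k$, and $u(s,(j,k))=-\rho$ otherwise. The fixed points have norm $\rho$, and $K^s-bP$ has Lipschitz constant $\beta-b$. So the hypotheses of Theorem 11 hold.

Let $s\ge T$ be a deadline of lane $j$. For $k<L$ and $0<r\le T-1$, the integrand of (8) along this lane equals $\rho|q_k(r)-q_{k-1}(r)|$. Hence

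$$y(s,(j,0))\ge\rho\sum_{k<L}b^kD_k-2\rho\sum_{k<L}\int_{T-1}^\infty|q_k-q_{k-1}| .$$

By Theorem 6, $\|\dot y\|\le2(1+G(b))\rho$. This value therefore changes by $O(1/T)$ while the lane is active.

Fix $\iota>0$. By (9), choosing first $L$ and then $T$ large gives $y(s,x^*(s))\ge G(b)\rho-\iota$ for all large $s$. Since $u(s,x^*(s))=-\rho$, inequality (13) applies with $Z=(1+G(b))\rho-\iota$. It yields

$$\liminf_s\|v(s)\|\ge\frac{1-b}{1-\beta}\big((1+G(b))\rho-\iota\big)-\rho .$$

The right side tends to (5) as $\iota\to0$. ∎

## References

J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pages 51–81. Dekker, 1996.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43:2332–2373, 2015.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

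A. Bernstein and E. Dall'Anese. Asynchronous and distributed tracking of time-varying fixed points. arXiv:1804.09768, 2018.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

R. Cominetti, J. A. Soto, and J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 199:757–772, 2014.

R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth. On the Lambert W function. *Advances in Computational Mathematics*, 5:329–359, 1996.

B. Cs. Csáji and L. Monostori. Value function based reinforcement learning in changing Markovian environments. *Journal of Machine Learning Research*, 9:1679–1709, 2008.

A. Erschler and A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Annales de l'Institut Fourier*, 60:2095–2113, 2010.

I. Karafyllis. On the relation of IOS-gains and asymptotic gains for linear systems. arXiv:2001.06636, 2020.

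S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

S. H. Q. Li, A. Adjé, P.-L. Garoche, and B. Açıkmeşe. Set-based value operators for non-stationary and uncertain Markov decision processes. arXiv:2207.07271, 2022.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of the 16th International Conference on Machine Learning*, 1999.

A. Ramaswamy, S. Bhatnagar, and D. E. Quevedo. Asynchronous stochastic approximations with asymptotically biased errors and deep multi-agent learning. arXiv:1802.07935, 2018.

M. Shkolnikov. Some universal estimates on convergence to equilibrium in reversible Markov chains. *Electronic Journal of Probability*, 18(11):1–17, 2013.

Cs. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement learning algorithms. *Neural Computation*, 11(8):2017–2060, 1999.

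I. Szita, B. Takács, and A. Lőrincz. ε-MDPs: Learning in varying environments. *Journal of Machine Learning Research*, 3:145–174, 2002.

X. Zhang, Y. Ma, A. Singla, and X. Zhu. Adaptive reward-poisoning attacks against reinforcement learning. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.
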